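# Efficient estimation of the threshold-response function over the whole range of thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The threshold-response function gives the covariate-adjusted risk associated with a biomarker value above a threshold. Van der Laan, Zhang and Gilbert (2021) proved a functional central limit theorem for a targeted estimator of this function under informative outcome missingness. Their theorem needs four nuisance estimators that converge faster than $n^{-1/4}$, and a propensity bounded away from zero, which rules out the highest thresholds. We obtain the same limit by sequential balancing, without estimating either propensity, and we determine how far into the tail it extends. For smooth outcome regressions, one estimator converges in every weighted supremum norm that passes an explicit Kolmogorov-type test. For nondegenerate outcomes, no regular estimator converges in a norm that fails the test. In some norms that pass it, the targeted estimator diverges even when given the true nuisance functions. We also prove finite-sample error bounds that hold at all identified thresholds at once, and construct asymptotically exact simultaneous bands that can include thresholds with an infinite efficiency bound.

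## 1. Introduction and previous work

Vaccine trials look for an antibody level above which the risk of disease is low. Donovan, Hudgens and Gilbert (2019) studied this question through the function $v\mapsto E[Y\mid A\ge v]$, where $A$ is the biomarker and $Y$ the outcome. Van der Laan, Zhang and Gilbert (2021), henceforth VZG, added baseline covariates $W$ and informative outcome missingness. Their Theorem 1 states that a sequential-regression targeted minimum-loss estimator (srTMLE) is efficient, and that its scaled error converges to a Gaussian process on a compact set of thresholds. It assumes a nondegenerate outcome (B1), threshold and missingness propensities bounded away from zero (B2), Donsker classes containing all four nuisance estimators (B3, B5), and an $o_P(n^{-1/4})$ rate for each (B4).

High thresholds are the natural candidates for protection, but $P(A\ge v\mid W)$ must vanish as $v$ grows. Condition B2 therefore never holds over the whole range of a continuous biomarker. If $A$ and $W$ are jointly normal and correlated, it fails at every threshold.

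We strengthen the theorem of VZG in the following ways. (1) We obtain its conclusion without B1, without rates, and without complexity assumptions on the propensities. (2) For the usual regression classes, threshold positivity is replaced by boundedness of $t(v)=E[1/P(A\ge v\mid W)]$. (3) For smooth regressions, we give a necessary and sufficient condition for convergence in weighted supremum norms over an arbitrary set of thresholds. This is our main result. (4) We show that neither the srTMLE nor the empirical mean of the efficient influence function converges under this condition in general. (5) Beyond the range in which a Gaussian limit exists, we give finite-sample bounds and asymptotically exact bands.

Our weights are minimax linear weights in the sense of Donoho (1994), Kallus (2020) and Armstrong and Kolesár (2021). Hirshberg and Wager (2021) proved efficiency of an augmented version for one linear functional, assuming only square integrability of the true weights when the regression class has a finite uniform entropy integral. Unaugmented versions are treated by Hirshberg, Maleki and Zubizarreta (2019) and in arXiv:2510.16661. Mou et al. (2023) found optimal rates without overlap for one functional over a reproducing kernel Hilbert space (RKHS). Efficiency at one threshold with complete outcomes is thus already known. Balancing over several stages appears in Kallus and Santacatterina (2018) and Viviano and Bradic (2021). Uniform inference for other causal curves has been developed from orthogonal scores (Belloni et al., 2017) and from balancing weights (Ai, Huang and Zhang, 2026). We know of no earlier limit theorem for the covariate-adjusted threshold-response process as overlap vanishes.

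The model for (3) is the theorem of Chibisov (1964) and O'Reilly (1974) on the weighted empirical process. Radulović and Wegkamp (2009) showed that a smoothed empirical process can converge over a class that is not Donsker, a phenomenon related to (4). The main new device here uses the nesting of the subsamples $\{A\ge v\}$. The optimal value of the balancing problem increases with $v$ and controls the increments of the weights, which allows chaining along stopping times.

Section 2 gives the notation and Section 3 the test. Section 4 presents the estimator and the theorems, and Section 5 concludes. Proofs are in the appendices.

## 2. Notation, data structure, and estimand of interest

We observe $n$ independent copies of $O=(W,A,\Delta,\Delta Y)\sim P$. Here $W\in\mathbb R^d$, the marginal law of $A\in\mathbb R$ has no atoms, and $Y\in\{0,1\}$ is seen when $\Delta=1$. Fix a regular conditional law of $A$ given $W$ and put

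$$Q(A,W)=E[Y\mid A,W,\Delta=1],\qquad G(A,W)=P(\Delta=1\mid A,W),$$

$$g_v(W)=P(A\ge v\mid W),\qquad Q_v(W)=E[Q(A,W)\mid A\ge v,W].$$

The threshold-response $\Psi_v=E\,Q_v(W)$ is defined on the interval $\mathcal V=\{v\in[-\infty,\infty):g_v(W)>0\text{ a.s.}\}$. Its causal interpretation is given by VZG. Throughout, $K$ is an arbitrary nonempty subset of $\mathcal V$.

We write $P_n$ for the empirical measure, $\mathbb G_n=\sqrt n(P_n-P)$, and $\|\mathbb G_n\|_{\mathcal F}=\sup_{f\in\mathcal F}|\mathbb G_nf|$. A function is identified with its vector of sample values, and products of vectors are coordinatewise. Let $\langle x,y\rangle=n^{-1}\sum_ix_iy_i$ and $\|x\|_n^2=\langle x,x\rangle$. A vector is *supported on* an indicator $S$ if it vanishes wherever $S_i=0$. Finally, $\mathrm{LL}(s)=\log\log(s+e^e)$.

## 3. Efficient influence function and a test for weighted convergence

Let $\omega_v=1(A\ge v)/g_v(W)$ and $\alpha_v=\Delta\omega_v/G$. By Lemma 1 of VZG, the efficient influence function of $\Psi_v$ in the nonparametric model is

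$$D_v=\alpha_v(Y-Q)+\omega_v(Q-Q_v)+Q_v-\Psi_v.$$

Its size is governed by the nondecreasing, left-continuous function

$$t(v)=E[1/g_v(W)]\in[1,\infty].$$

Indeed, $P\omega_u\omega_v=t(u\wedge v)$, which is the covariance of a Brownian motion at times $t(u)$ and $t(v)$. When $G$, $Q$ and $1-Q$ are bounded away from zero, $PD_v^2$ is comparable to $t(v)$.

For a weight function $q:K\to(0,\infty)$ and $j\ge1$, set

$$K_j=\{v\in K:4^{j-1}\le t(v)<4^j\},\qquad \eta_j=\sup_{v\in K_j}q(v)\sqrt{t(v)}.$$

For an empty block, $\eta_j=0$ and the corresponding term below is zero. We say that $q$ *passes the test* if $t<\infty$ on $K$, every $\eta_j$ is finite, and

$$\sum_{j\ge1}\exp(-\epsilon/\eta_j^2)<\infty\quad\text{for every }\epsilon>0.\tag{T}$$

The weight $q=1$ passes exactly when $\sup_Kt<\infty$. If $t<\infty$ on $K$ and no block is empty, then $q=t^{-1/2}\mathrm{LL}(t)^{-\theta}$ passes exactly when $\theta>1/2$.

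## 4. Methodology

### 4.1 Sequential balancing estimator

The analyst chooses a class $\mathcal F_1$ of functions of $w$ and a class $\mathcal F_2$ of functions of $(a,w)$. Each is convex, symmetric, pointwise measurable and bounded by one. Each contains the constant $1$ and has dense span in the corresponding $L^2(P)$ space. Define the imbalances

$$I_k(x)=\sqrt n\sup_{f\in\mathcal F_k}|\langle x,f\rangle|,\qquad k=1,2.$$

#### 4.1.1 The main estimator

1. Let $\gamma_v$ minimize $\|x\|_n^2+I_1(1-x)^2$ over vectors supported on $1(A\ge v)$. Call the minimum $T_n(v)$.
2. Let $\kappa_v$ minimize $\|x\|_n^2+I_2(\gamma_v-x)^2$ over vectors supported on $\Delta$.
3. Set $\hat\Psi_v=\langle\kappa_v,\Delta Y\rangle$.

Both problems are strictly convex, and their solutions change only at observed values of $A$. The choice $x=0$ gives $T_n\le n$, and $1\in\mathcal F_1$ gives $T_n\ge n/(n+1)\ge1/2$. The estimator depends on neither $K$ nor $q$. With complete outcomes, one can take $\kappa_v=\gamma_v$ and drop all assumptions involving $\mathcal F_2$.

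#### 4.1.2 A capped version

A variant covers arbitrary Donsker classes under B2. Fix $b<\infty$ and add the constraint $\max_i|x_i|\le b$ to step 1. Replace step 2 by $\kappa_v=\gamma_v\mu$, where $\mu$ minimizes

$$\|x\|_n^2+I_2(1-x)^2+\sup_{v\in K}I_2(\gamma_v(1-x))^2\tag{1}$$

over vectors supported on $\Delta$ with $\max_i|x_i|\le b$. This variant is used only in Theorem 1(b).

### 4.2 Asymptotic inference with the balancing estimator

Below, the $\varepsilon_i$ are independent random signs and $\mathcal N$ denotes a covering number.

- **(C1)** $G\ge\delta$ for some $\delta>0$.
- **(C2)** Both classes are $P$-Donsker. For some finite $L$, the $L^2(P)$ closure of $\mathcal F_2$ contains $Q/L$, and that of $\mathcal F_1$ contains $Q_v/L$ for every $v\in K$.
- **(C3)** There is $J<\infty$ such that $E\sup_{f\in\mathcal F_k}|\sum_i\varepsilon_ia_if(z_i)|\le J(\sum_ia_i^2)^{1/2}$ for $k=1,2$ and all finite sequences of numbers $a_i$ and points $z_i$.
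- **(C4)** $\int_0^1\sqrt{\log\mathcal N(\epsilon,\mathcal F_k,\|\cdot\|_\infty)}\,d\epsilon<\infty$ for $k=1,2$.

Condition C1 is the part of B2 that concerns missingness. Condition C2 restricts only the outcome regressions, and $L$ need not be known. It follows from B3, B5 and consistency of the two regression estimators: take the absolutely convex hull of their possible realizations, the orthant indicators and the constant $1$.

Condition C3 holds for absolutely convex hulls of bounded classes with a finite uniform entropy integral, and for RKHS balls with a bounded kernel. It covers the bounded-variation classes of the highly adaptive lasso. Condition C4 implies both C3 and the Donsker property. It holds for Hölder balls on a cube when the smoothness exceeds half the dimension; $A$ may first be transformed to a bounded interval.

**Theorem 1.** *Assume C1, C2 and one of the following.*

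*(a) C3 holds and $\sup_Kt<\infty$.*

*(b) $g_v\ge\delta$ for all $v\in K$, and the capped version is used with $b>1/\delta$.*

*Then*

$$\sup_{v\in K}\big|\sqrt n(\hat\Psi_v-\Psi_v)-\mathbb G_nD_v\big|=o_P(1),\qquad\sup_{v\in K}|T_n(v)-t(v)|=o_P(1),$$

*and $\sqrt n(\hat\Psi-\Psi)$ converges weakly in $\ell^\infty(K)$ to a tight centered Gaussian process $Z$ with covariance $PD_uD_v$.*

Part (b) gives the conclusion of the VZG theorem under weaker hypotheses, with no entropy or rate condition on $g_v$ or $G$. Part (a) also removes the lower bound on $g_v$.

For example, let $(A,W)$ be bivariate normal with squared correlation in $(0,1/2)$, and let $Q$ be a monotone function of $a$. Then $t$ is finite everywhere, and each $Q_v$ is monotone in $w$ by the monotone likelihood ratio property. Part (a) applies with bounded-variation classes on every half-line $(-\infty,\bar v]$, although B2 holds at no threshold.

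Our main theorem allows $t$ to be unbounded on $K$.

**Theorem 2.** *Assume C1, and let $q:K\to(0,\infty)$.*

*(a) Suppose C2 and C4 hold and $q$ passes the test. Then $q\sqrt n(\hat\Psi-\Psi)$ converges weakly in $\ell^\infty(K)$ to a tight centered Gaussian process with covariance $q(u)q(v)PD_uD_v$.*

*(b) Suppose $c\le Q\le1-c$ for some $c>0$. Let $\tilde\Psi$ be any estimator whose finite-dimensional marginals are regular at $P$ in the nonparametric model. If $q\sqrt n(\tilde\Psi-\Psi)$ has a tight weak limit in $\ell^\infty(K)$, then $q$ passes the test.*

*(c) In part (a), C4 can be replaced by C3 if also $\eta_j(\log j)^{3/2}\to0$.*

Under the assumptions of (a) and (b), one estimator is therefore efficient in every weighted supremum norm in which regular estimation is possible. This cannot be proved through uniform asymptotic linearity, because the linear term may itself fail to converge.

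**Proposition 1.** *There are $P$, $K$ and $q$ satisfying the assumptions of Theorem 2(a), with $Q\equiv1/2$, for which $\sup_Kq(v)|\mathbb G_nD_v|$ is not bounded in probability. The same is true of the $\sqrt n$-scaled weighted supremum error of the srTMLE initialized at the true nuisance functions.*

### 4.3 Robustness to poor overlap

The quantity $T_n(v)$ is an observable measure of precision, even where $t(v)=\infty$. We compare it with the modulus of continuity

$$m_n(v)=\sup\{Pf:f\in\mathcal F_1,\ nP[f^21(A\ge v)]\le1\}.$$

Constant functions give $m_n(v)\ge n^{-1/2}$. Since $Pf=P\omega_vf$, the Cauchy–Schwarz inequality gives $nm_n(v)^2\le t(v)$.

**Theorem 3.** *Assume C1–C3 and fix $\epsilon>0$. There is a constant $C$, depending only on $\epsilon,\delta,L$ and the two classes, such that for every $n$ each statement below holds with probability at least $1-\epsilon$.*

*(a) For all $v\in K$,*

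$$\sqrt n|\hat\Psi_v-\Psi_v|\le C\sqrt{T_n(v)}\,\mathrm{LL}(T_n(v)),\qquad T_n(v)\le Ct(v)\,\mathrm{LL}(t(v)).$$

*(b) Under C4, for all $v\in K$,*

$$\sqrt n|\hat\Psi_v-\Psi_v|\le C\sqrt{T_n(v)\,\mathrm{LL}(T_n(v))},\qquad T_n(v)\le Cnm_n(v)^2.$$

*(c) Under C4, at any one given $v\in K$, $|\hat\Psi_v-\Psi_v|\le Cm_n(v)$.*

The constant does not depend on the law of $(A,W)$. If only $Q_v\in\mathcal F_1$ is assumed, no estimator improves on the rate $m_n(v)$. This bound is of the type given by Donoho (1994) and Mou et al. (2023), and Appendix C recalls the proof. With complete outcomes, part (c) is therefore rate optimal in that model for every design. The lower bound does not cover methods that use smoothness in $a$ to extrapolate from below the threshold.

### 4.4 Simultaneous confidence bands over all thresholds

Choose a positive, continuous, nondecreasing function $\varphi$ on $[1/2,\infty)$, such as $\varphi(s)=\sqrt s\,\mathrm{LL}(s)^2$. Form $r$ pairs of subsamples, all disjoint and of size $n'$, with $r,n'\to\infty$. For each pair, compute the two fits and

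$$\sup_{v\in K}\frac{\sqrt{n'/2}\,|\hat\Psi^{(1)}_v-\hat\Psi^{(2)}_v|}{\varphi\big(T^{(1)}_{n'}(v)\vee T^{(2)}_{n'}(v)\big)}.\tag{2}$$

For $\beta\in(0,1)$, let $\hat c$ be the empirical $1-\beta$ quantile of these $r$ values.

**Theorem 4.** *Assume C1–C3 and $\varphi(s)/\{\sqrt s\,\mathrm{LL}(s)\}\to\infty$. Under C4, it suffices that $\varphi(s)/\sqrt{s\,\mathrm{LL}(s)}\to\infty$. Suppose that $t$ is bounded on $K$ or takes arbitrarily large finite values on $\mathcal V$. Suppose also that $t(v)<\infty$ and $PD_v^2>0$ for some $v\in K$. Then*

$$P\Big(|\hat\Psi_v-\Psi_v|\le\hat c\,\varphi(T_n(v))/\sqrt n\ \text{ for all }v\in K\Big)\longrightarrow1-\beta.$$

The band has width of order $n^{-1/2}$ wherever $t(v)<\infty$, and it widens in the tail. Consider the normal example with standard margins and squared correlation $1/2$. There $t(v)$ is finite exactly for $v<0$ and diverges as $v\uparrow0$. Theorem 4 still applies with $K=\mathbb R$, provided $Y$ is not constant.

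## 5. Conclusions

For smooth regressions and nondegenerate outcomes, the function $t$ determines exactly the weighted norms in which the threshold-response function can be estimated regularly. Sequential balancing is efficient in all of them, and the srTMLE is not.

The method needs a specified class for the outcome regressions and is not doubly robust. It does not cover non-Donsker regressions, for which cross-fitting and higher-order methods use information about the propensities (Chernozhukov et al., 2018; Robins et al., 2008). We also retain positivity of the missingness mechanism. Under C3 alone, an iterated-logarithm gap remains between the necessary and sufficient conditions.

## Appendix A. Preliminary results

We use the following tools from van der Vaart and Wellner (1996), cited as VW: symmetrization and contraction, the Donsker theorem for VC-subgraph classes, the permanence properties of Section 2.10, and the finite-partition criterion for weak convergence in Theorems 1.5.4 and 1.5.6.

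Unless indicated otherwise, $C$ depends only on $\delta$, $L$ and the classes. We write $\|\cdot\|_{\psi_2}$ for the sub-Gaussian Orlicz norm. Under C3, symmetrization and the bounded differences inequality show that $\|\mathbb G_n\|_{\mathcal F_1}$ has $\psi_2$ norm at most $C$.

### A.1 Error decomposition and convexity

Adding and subtracting terms gives

$$\sqrt n(\hat\Psi_v-\Psi_v)=\sqrt n\langle\kappa_v,Y-Q\rangle+\sqrt n\langle\gamma_v,Q-Q_v\rangle+\mathbb G_nQ_v+r_v,\tag{3}$$

where $r_v=\sqrt n\langle\kappa_v-\gamma_v,Q\rangle+\sqrt n\langle\gamma_v-1,Q_v\rangle$. Under C2, almost surely for all $v\in K$,

$$|r_v|\le L\{I_2(\gamma_v-\kappa_v)+I_1(1-\gamma_v)\},\qquad|\mathbb G_nQ_v|\le L\|\mathbb G_n\|_{\mathcal F_1}.\tag{4}$$

To see this, note that $Q/L$ and each $Q_v/L$ are almost everywhere limits of members of their classes. For fixed $v$, this gives the second bound, and also $\sqrt n|\langle x,Q_v\rangle|\le LI_1(x)$ for all $x$; the same holds for $Q$ and $I_2$. Choose a countable subset of $K$ of which every point of $K$ is a nondecreasing limit. Left-continuity of $v\mapsto Q_v$ then extends the bounds to all of $K$.

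Let $N(\xi)^2$ be the minimum of $\|x\|_n^2+I_2(\xi-x)^2$ over $x$ supported on $\Delta$, and let $\kappa(\xi)$ be the minimizer. Then $N$ is a seminorm, and the main estimator has $\kappa_v=\kappa(\gamma_v)$.

**Lemma 1.**

*(a) For $u\le v$, $\|\gamma_u-\gamma_v\|_n^2\le T_n(v)-T_n(u)$, with or without the cap.*

*(b) If $d=N(\xi-\xi')$, then $\|\kappa(\xi)-\kappa(\xi')\|_n\le2\sqrt{dN(\xi)}+3d$.*

*(c) If $\langle\xi,f\rangle\le r(\|Sf\|_n+n^{-1/2})$ for all $f\in\mathcal F_k$, then some $x$ supported on $S$ has $\|x\|_n\le r$ and $I_k(\xi-x)\le r$.*

*Proof.* If $F-\|\cdot\|_n^2$ is convex and $\hat x$ minimizes $F$ on a convex set, then $\|x-\hat x\|_n^2\le F(x)-F(\hat x)$ on that set. Since $\gamma_v$ is feasible at $u$, this gives (a).

For (b), the vector $\kappa(\xi')+\kappa(\xi-\xi')$ has cost at most $(N(\xi)+2d)^2$ in the problem for $\xi$. Its squared distance from $\kappa(\xi)$ is therefore at most $4dN(\xi)+4d^2$. Also $\|\kappa(\xi-\xi')\|_n\le d$, and (b) follows.

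For (c), apply the minimax theorem over the ball of radius $r$ of vectors supported on $S$:

$$\min_x\sup_f\langle\xi-x,f\rangle=\sup_f\{\langle\xi,f\rangle-r\|Sf\|_n\}\le r/\sqrt n.$$

Symmetry of $\mathcal F_k$ supplies the absolute value. ∎

### A.2 Chaining along stopping times

**Lemma 2.** *Let $(\mathcal H_v)$ be a filtration indexed by an interval starting at $-\infty$. Let $X_1,\dots,X_n\in[0,1]$ be conditionally independent given each $\mathcal H_v$, with $E[X_i\mid\mathcal H_v]$ left-continuous. Let $x_v\in\mathbb R^n$ be adapted and left-continuous, and let $c_v\ge0$ be adapted and nondecreasing. Suppose that finite random variables $R,H$ satisfy*

$$\|x_v\|_n\le R,\qquad\|x_u-x_v\|_n\le H|c_u-c_v|^{1/8}\qquad\text{whenever }c_u,c_v\le1.$$

*Then there is $\zeta$, with $\|\zeta\|_{\psi_2}$ bounded by a universal constant, such that for all integers $l\ge0$,*

$$\sup_{c_v\le1}\sqrt n\,\big|\langle x_v,X-E[X\mid\mathcal H_v]\rangle\big|\le\zeta\sqrt{l+1}\,(R+2^{-l}H).$$

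*Proof.* First restrict $v$ to a finite set. Let $\tau$ be a stopping time and let $y$ be $\mathcal H_\tau$-measurable. Put $M_v=\sqrt n\langle y,E[X\mid\mathcal H_v]\rangle$ and $M_\infty=\sqrt n\langle y,X\rangle$. On each event $\{\tau=u\}$, Hoeffding's lemma gives

$$E[e^{\lambda(M_\infty-M_u)}\mid\mathcal H_u]\le e^{\lambda^2\|y\|_n^2/8}.$$

Since $|M_\infty-M_v|\le2\sup_{\tau\le u\le\infty}|M_u-M_\tau|$ for $v\ge\tau$, Doob's inequality yields

$$P\Big(\sup_{v\ge\tau}|M_\infty-M_v|>s\|y\|_n\Big)\le2e^{-s^2/2}.\tag{5}$$

Let $\pi_lv$ be the first $u$ with $\lfloor2^{8l}c_u\rfloor=\lfloor2^{8l}c_v\rfloor$. Then $\pi_lv\le v$ and $\pi_{l-1}\pi_l=\pi_{l-1}$. For $0\le k\le2^{8l}$, the first time $\tau$ at which $\lfloor2^{8l}c_\tau\rfloor=k$ is a stopping time, taken as infinite if there is none.

Apply (5) at level $s\sqrt{l+1}$ to $y=x_\tau$ and, for $l\ge1$, to $y=x_\tau-x_{\pi_{l-1}\tau}$. For $s\ge4$, the total failure probability is at most

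$$\sum_{l\ge0}4(2^{8l}+1)e^{-s^2(l+1)/2}\le Ce^{-s^2/2}.$$

For $c_v\le1$ we have

$$x_v=x_{\pi_lv}+\sum_{k>l}(x_{\pi_kv}-x_{\pi_{k-1}v}),$$

and the $k$th difference has norm at most $2^{1-k}H$. Off the failure event, the asserted inequality thus holds with $Cs$ in place of $\zeta$.

This tail bound does not depend on the finite set. Let the set increase to a countable dense set containing $-\infty$, and use left-continuity. ∎

We use two filtrations. For the second term of (3), take $\mathcal H_v=\sigma(W_i,A_i\wedge v:i\le n)$ and $X_i=Q(A_i,W_i)$. Then $\gamma_v$ and $T_n(v)$ are adapted, and

$$X-E[X\mid\mathcal H_v]=1(A\ge v)(Q-Q_v).$$

For the first term, take the constant filtration generated by all $(W_i,A_i,\Delta_i)$, with $X_i=\Delta_iY_i$.

### A.3 Balancing at one threshold

The next lemma is a version of the consistency results for minimax weights cited in Section 1. We prove it in the form we need.

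**Lemma 3.** *Let $X$ be $W$ or $(A,W)$, and let $S$ be an indicator with $p(X)=E[S\mid X]>0$. Let $\xi$ be a function of $X$ with $\rho=S\xi/p\in L^2(P)$. Let $\mathcal F$ be a uniformly bounded Donsker class of functions of $X$, with dense span and imbalance $I$. Suppose that $\rho$ is bounded or that $\mathcal F$ satisfies C3.*

*(a) For every $\epsilon>0$, there are a constant $C_\epsilon$, which may depend on $P$, and random vectors $x^\circ$ supported on $S$ such that $\max_i|x_i^\circ-\rho_i|\le C_\epsilon/\sqrt n$ and $\limsup_nP\{I(\xi-x^\circ)>\epsilon\}\le\epsilon$.*

*(b) If random vectors $x$ supported on $S$ satisfy $\|x\|_n^2+I(\xi-x)^2\le P\rho^2+o_P(1)$, then $\|x-\rho\|_n+I(\xi-x)=o_P(1)$.*

*Proof.* Put $\psi=\xi-\rho$, so that $E[\psi\mid X]=0$. The class $\psi\mathcal F$ is Donsker. This follows from permanence when $\psi$ is bounded. Otherwise truncate $\psi$ at $M$; by C3, the empirical process of the remainder has expected supremum at most $2J\{P\psi^21(|\psi|>M)\}^{1/2}$, which tends to zero with $M$.

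The tight Gaussian limit of $f\mapsto\mathbb G_n(\psi f)$ lies almost surely in the uniform closure of the span of its covariance functions (van der Vaart and van Zanten, 2008, Lemma 5.1). These functions are $f\mapsto P[\psi^2f'f]$ for $f'\in\mathcal F$. Each equals $f\mapsto P[hf]$ with

$$h=Sf'E[\psi^2\mid X]/p\in L^1(P),$$

and truncating $h$ approximates it uniformly.

Hence there are finitely many bounded functions $h$, supported on $S$, such that with probability exceeding $1-\epsilon$ the limit is at distance less than $\epsilon/2$ from one of the maps $f\mapsto P[hf]$. By the portmanteau theorem, the same holds for $\mathbb G_n(\psi f)$ for large $n$. Each class $h\mathcal F$ is Glivenko–Cantelli, and

$$I(\xi-\rho-h/\sqrt n)=\sup_f|\mathbb G_n(\psi f)-P_n[hf]|.$$

Taking $x^\circ=\rho+h/\sqrt n$ with the best of these $h$ proves (a).

For (b), every $f$ in the span of $\mathcal F$ satisfies

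$$\langle x,Sf\rangle=\langle\xi,f\rangle+O_P(n^{-1/2})\to P[\rho Sf].$$

The functions $Sf$ approximate $\rho$ in $L^2(P)$, and $\|x\|_n=O_P(1)$. Thus $\langle x,\rho\rangle\to P\rho^2$ in probability. Expanding $\|x-\rho\|_n^2+I(\xi-x)^2$ finishes the proof. ∎

### A.4 Comparison of empirical and population norms

**Lemma 4.** *Under C4, there is $R_n\ge0$ with $ER_n\le C$ such that*

$$Pk\le2P_nk+R_n/n,\qquad P_nk\le2Pk+R_n/n$$

*for all $k=Sf^21(A\ge v)$ with $S\in\{1,\Delta\}$, $f\in\mathcal F_1\cup\mathcal F_2$ and $v\in[-\infty,\infty)$.*

*Proof.* It suffices to treat one class and one $S$. We use offset symmetrization, as in Liang, Rakhlin and Sridharan (2015). The identity $P-2P_n=\frac32(P-P_n)-\frac12(P+P_n)$ and a ghost sample give

$$E\sup_kn(P-2P_n)k\le3E\sup_k\sum_i(\varepsilon_i-\tfrac13)k(O_i).$$

The same bound holds for $P_n-2P$. Now condition on the data.

Let $\Pi_lf$ be a nearest point to $f$ in a uniform $2^{-l}$-net of minimal size $\mathcal N_l$, with $\Pi_0f=0$. Put $f_l=(|\Pi_lf|-2^{-l})_+$, so that $|f|-2^{1-l}\le f_l\le|f|$. With $d_l=f_l^2-f_{l-1}^2$,

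$$f^2=\sum_{l\ge1}d_l,\qquad|d_l|\le2^{3-l}|f|.$$

Choose $p_l\propto2^{-l}\sqrt{1+\log\mathcal N_l}$ with sum one, which C4 permits, and set $\lambda_l=\frac23p_l4^{l-3}$. Then

$$(\varepsilon_i-\tfrac13)f^2\le\sum_l(\varepsilon_id_l-\lambda_ld_l^2/2).$$

Fix $d_l$ and order the observations by decreasing $A_i$. The exponential of $\lambda_l$ times the partial sums of $S_i\{\varepsilon_id_l(O_i)-\lambda_ld_l(O_i)^2/2\}$ is a supermartingale. The largest partial sum therefore exceeds $s/\lambda_l$ with probability at most $e^{-s}$.

There are at most $\mathcal N_l^2$ choices of $d_l$, so the expected supremum over $f$ and $v$ is at most

$$\sum_l\frac{1+2\log\mathcal N_l}{\lambda_l}\le C\Big(\sum_l2^{-l}\sqrt{1+\log\mathcal N_l}\Big)^2<\infty.\qquad∎$$

### A.5 The second stage and a block bound

**Lemma 5.** *Assume C1–C3. For each $j\ge0$, put $c_v=4^{-j}T_n(v)$. There are random variables $M_j$ and $\zeta_j$ such that, whenever $c_u,c_v\le1$,*

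$$N(\gamma_v)\le2^jM_j,\qquad N(\gamma_u-\gamma_v)\le2^jM_j|c_u-c_v|^{1/4},\tag{6}$$

$$\|\kappa_u-\kappa_v\|_n\le5\cdot2^jM_j|c_u-c_v|^{1/8},\tag{7}$$

*and*

$$\sup_{v\in K:\,T_n(v)\le4^j}\sqrt n|\hat\Psi_v-\Psi_v|\le2^j(1+M_j)\zeta_j.\tag{8}$$

*Both variables have $\psi_2$ norm at most $C$. Under C4, one may instead take $M_j=M$ for all $j$, where $EM^2\le C$.*

*Proof.* Condition on all $(W_i,A_i)$, and let $\xi$ be a function of them. The trial vector $\Delta\xi/G$ gives

$$N(\xi)\le\|\xi\|_n/\delta+I_2(\xi(1-\Delta/G)).$$

The last term has conditional mean at most $2J\|\xi\|_n/\delta$. Changing $\Delta_i$ changes it by at most $|\xi_i|/(\delta\sqrt n)$. Hence, conditionally,

$$\|N(\xi)\|_{\psi_2}\le C\|\xi\|_n.\tag{9}$$

Assume that some $c_v\le1$, since otherwise there is nothing to prove. By Lemma 1(a), the map $c_v\mapsto2^{-j}\gamma_v$ is well defined on a finite subset of $[0,1]$. Extend it to a path $y$ on $[0,1]$, linearly between these points and constantly outside them. Then $\|y(s)\|_n\le1$ and $\|y(s)-y(s')\|_n\le3|s-s'|^{1/2}$. Dyadic expansion of $s$ and $s'$ proves (6) with

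$$M_j=N(y(0))+C\sum_{l\ge0}2^{l/4}\max_{0\le k<2^l}N\big(y((k+1)2^{-l})-y(k2^{-l})\big).$$

By (9), the $l$th maximum has $\psi_2$ norm at most $C\sqrt{l+1}\,2^{-l/2}$. Thus $\|M_j\|_{\psi_2}\le C$.

Under C4, Lemma 4 and C1 give, for $f\in\mathcal F_2$,

$$\|f\|_n^2\le\frac2\delta P[\Delta f^2]+\frac{R_n}n\le\frac4\delta\|\Delta f\|_n^2+\frac{3R_n}{\delta n}.$$

The Cauchy–Schwarz inequality and Lemma 1(c) then yield $N(\xi)\le M\|\xi\|_n$ for every $\xi$, with $M=C\sqrt{1+R_n}$. Together with Lemma 1(a), this gives (6) with $M_j=M$.

In either case, (7) follows from (6) and Lemma 1(b). Lemma 2 with $l=0$ bounds the first two terms of (3) by $6\cdot2^jM_j\zeta_j'$ and $2^{j+1}\zeta_j''$, where $\zeta_j'$ and $\zeta_j''$ have bounded $\psi_2$ norms. By (4), $|r_v|\le L2^j(1+M_j)$. This proves (8) with $\zeta_j=6\zeta_j'+2\zeta_j''+L+L\|\mathbb G_n\|_{\mathcal F_1}$. ∎

## Appendix B. Proof of Theorem 1

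Let $\bar v=\sup K$. It is finite because $t(v)\ge1/P(A\ge v)$, and $t(\bar v)<\infty$ by monotone convergence. Unless restricted to $K$, suprema in this appendix are over $[-\infty,\bar v]$.

**Step 1. The true weights.** Write $\omega_v=\omega_v^+-\omega_v^-$, where

$$\omega_v^+=1/g_{A\wedge v}(W),\qquad\omega_v^-=1(A<v)/g_A(W).$$

Both are nondecreasing in $v$, and $0\le\omega_v^-\le\omega_v^+=\sup_{u\le v}\omega_u$. The process $\omega_v$ is a martingale for $\sigma(W,A\wedge v)$. Doob's inequality gives $P(\omega_{\bar v}^+)^2\le4t(\bar v)$.

Put $U_n(v)=2\|\omega_v^+\|_n^2+2\|\omega_v^-\|_n^2$ and $U(v)=EU_n(v)$. Then

$$\|\omega_u-\omega_v\|_n^2\le U_n(v)-U_n(u),\qquad u\le v.\tag{10}$$

Since $A$ has no atoms, dominated convergence shows that $t$ and $U$ are continuous on $[-\infty,\bar v]$.

For $u\le v$, we have $|Q_u-Q_v|\le1-g_v/g_u\le\log(g_u/g_v)$. Treating the cases $A<u$, $u\le A<v$ and $A\ge v$ separately gives

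$$|(D_v+\Psi_v)-(D_u+\Psi_u)|\le\Gamma_v-\Gamma_u,\qquad\Gamma_v=(2+1/\delta)(\omega_v^++\omega_v^-)-\log g_v.$$

So $D_v+\Psi_v$ is a difference of two pointwise ordered families with square-integrable envelopes. Ordered families are VC-subgraph, and therefore $\{D_v\}$ is Donsker. The same holds for $\{\omega_v\}$.

**Step 2. The first stage.** Fix $v$ and apply Lemma 3 with $S=1(A\ge v)$ and $\xi=1$. In case (b), the vector $x^\circ$ respects the cap for large $n$. Lemma 3(a) gives $T_n(v)\le t(v)+o_P(1)$. Lemma 3(b) then gives $\|\gamma_v-\omega_v\|_n=o_P(1)$ and $T_n(v)=t(v)+o_P(1)$.

Choose a finite grid between whose consecutive points $t+U$ increases by an arbitrarily small amount. Monotonicity, Lemma 1(a) and (10) make both limits uniform in $v$. They also give $\|\omega_v\|_n^2\to t(v)$ uniformly. Since $I_1(1-\gamma_v)^2=T_n(v)-\|\gamma_v\|_n^2$,

$$\sup_v\big\{|T_n(v)-t(v)|+\|\gamma_v-\omega_v\|_n+I_1(1-\gamma_v)\big\}=o_P(1).\tag{11}$$

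For the rest of the proof, let $c_v=\{T_n(v)+U_n(v)\}/\{1+t(\bar v)+U(\bar v)\}$. With probability tending to one, $c_{\bar v}\le1$. The path $e_v=\gamma_v-\omega_v$ satisfies Lemma 2 with $R=o_P(1)$ and $H=O_P(1)$. For any such path, the supremum in Lemma 2 is $o_P(1)$: let $n\to\infty$ and then $l\to\infty$.

**Step 3. The second stage in case (a).** For fixed $v$, (9) and (11) give $N(e_v)=o_P(1)$. Apply Lemma 3 with $S=\Delta$ and $\xi=\omega_v$, followed by Lemma 1(b). This yields

$$\|\kappa_v-\alpha_v\|_n+\big|N(\gamma_v)-\|\alpha_v\|_n\big|=o_P(1).$$

Take $j$ with $4^j>t(\bar v)$. By (6), (7) and (10), the grid argument makes this uniform in $v$. Since $I_2(\gamma_v-\kappa_v)^2=N(\gamma_v)^2-\|\kappa_v\|_n^2$,

$$\sup_v\|\kappa_v-\alpha_v\|_n+\sup_{v\in K}I_2(\gamma_v-\kappa_v)=o_P(1).\tag{12}$$

By (7) and (10), the path $\kappa_v-\alpha_v$ has $H=O_P(1)$ in Lemma 2.

**Step 4. The second stage in case (b).** We first show that

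$$\sup_vI_2(e_v(1-\Delta/G))=o_P(1).\tag{13}$$

Given all $(W_i,A_i)$, symmetrization and contraction bound its mean by

$$(2/\delta)E_\varepsilon\sup_{v,\,f\in\mathcal F_2}\sqrt n|\langle\varepsilon,e_vf\rangle|.$$

Write $f=f'+h$, where $f'$ belongs to a finite $\eta$-net of $\mathcal F_2$ in $L^2(P)$ and $Ph^2\le\eta^2$. For each $f'$, Lemma 2 applied conditionally to the signs and the path $e_vf'$ shows that its contribution is $o_P(1)$.

The coordinates of $e_v$ are bounded by $2b$. The identity $4e_vh=(e_v+h)^2-(e_v-h)^2$ and contraction bound the remaining contribution by

$$C_b\Big\{E_\varepsilon\sup_v\sqrt n|\langle\varepsilon,e_v\rangle|+E_\varepsilon\sup_h\sqrt n|\langle\varepsilon,h\rangle|\Big\}.$$

The first term is again $o_P(1)$. Because $\mathcal F_2$ is Donsker, the mean of the second vanishes as $n\to\infty$ and then $\eta\to0$ (VW, Lemma 2.3.11). This proves (13).

The class $\{\omega_vf:v\le\bar v,\ f\in\mathcal F_2\}$ is bounded and Donsker, and it contains $\mathcal F_2$. Apply Lemma 3(a) to it with $S=\Delta$ and $\xi=1$. The resulting $x^\circ$ respects the cap for large $n$, and

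$$I_2(\gamma_v(1-x^\circ))\le I_2(\omega_v(1-x^\circ))+I_2(e_v(1-\Delta/G))+C_\epsilon\|e_v\|_n.$$

The minimum of (1) is therefore at most $P(\Delta/G)^2+o_P(1)$. Lemma 3(b) gives $\|\mu-\Delta/G\|_n=o_P(1)$, so the last term of (1) at $\mu$ is also $o_P(1)$. This proves (12). Moreover, $\|\kappa_u-\kappa_v\|_n\le b\|\gamma_u-\gamma_v\|_n$, so again $H=O_P(1)$.

**Step 5. Conclusion.** By (3),

$$\sqrt n(\hat\Psi_v-\Psi_v)-\mathbb G_nD_v=\sqrt n\langle\kappa_v-\alpha_v,Y-Q\rangle+\sqrt n\langle e_v,Q-Q_v\rangle+r_v.$$

The first two terms are uniformly $o_P(1)$ by Lemma 2. The last is uniformly $o_P(1)$ on $K$ by (4), (11) and (12). Step 1 now gives weak convergence. ∎

## Appendix C. Results over the whole range

### C.1 Proof of Theorem 3

Constants here may also depend on $\epsilon$. By a union bound, with probability at least $1-\epsilon/2$, we have $M_j\vee\zeta_j\le C\sqrt{\log(j+2)}$ for all $j$. Under C4, the same holds with the stronger bound $M_j\le C$. Apply (8) with the least $j\ge0$ such that $T_n(v)\le4^j$. This gives the error bounds in (a) and (b).

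To bound $T_n$ in (a), let $v_j=\max\{v:t(v)\le4^j\}$. For $s\ge1$, put

$$\tau=2^j\sqrt{n/s},\qquad x=\omega_{v_j}1(\omega_{v_j}\le\tau).$$

Then $Px^2\le4^j$, and $\sqrt n|P[(1-x)f]|\le\sqrt n\,4^j/\tau=2^j\sqrt s$ for $f\in\mathcal F_1$. By C3, $E\|\mathbb G_n\|_{x\mathcal F_1}\le C2^j$.

We use Talagrand's inequality in the following form (Bousquet, 2002). For a class bounded by $\tau$ with second moments at most $\sigma^2$, with probability at least $1-e^{-s}$,

$$\|\mathbb G_n\|\le C\big(E\|\mathbb G_n\|+\sigma\sqrt s+\tau s/\sqrt n\big).$$

Apply this to $x\mathcal F_1$, apply Bernstein's inequality to $x^2$, and use the sub-Gaussian bound on $\|\mathbb G_n\|_{\mathcal F_1}$. With probability at least $1-3e^{-s}$,

$$\|x\|_n^2\le C4^j,\qquad I_1(1-x)\le C2^j\sqrt s.$$

On this event $T_n(v_j)\le C4^js$. Take $s$ to be a large multiple of $\log(j+2)$, sum over $j$, and use monotonicity of $T_n$. This completes (a).

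For (b), rescaling $f\in\mathcal F_1$ gives $Pf\le m_n(v)\{1+\sqrt{nP[f^21(A\ge v)]}\}$. By Lemma 4 and $m_n(v)\ge n^{-1/2}$,

$$\langle1,f\rangle\le\sqrt n\,m_n(v)\big(2+\sqrt{R_n}+\|\mathbb G_n\|_{\mathcal F_1}\big)\big(\|1(A\ge v)f\|_n+n^{-1/2}\big).$$

Lemma 1(c) now gives, for all $v$,

$$T_n(v)\le2nm_n(v)^2\big(2+\sqrt{R_n}+\|\mathbb G_n\|_{\mathcal F_1}\big)^2,$$

and Markov's inequality completes (b). For (c), use (8) once, with the least $j$ such that $4^j\ge Cnm_n(v)^2$. ∎

For the lower bound quoted in Section 4.3, choose $f$ admissible in the definition of $m_n(v)$ with $Pf\ge m_n(v)/2$. Keep the law of $(W,A,\Delta)$ fixed, and set $Q^\pm=1/2\pm f(w)1(a\ge v)/4$. Then $Q_v^\pm\in\mathcal F_1$, the two values of $\Psi_v$ differ by at least $m_n(v)/4$, and the Kullback–Leibler divergence between the two samples is at most $4/3$. By the Bretagnolle–Huber inequality, every estimator errs by at least $m_n(v)/8$ with probability at least $e^{-4/3}/4$ under one of the two laws.

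### C.2 Proof of Theorem 2

**Parts (a) and (c).** On $K_1\cup\dots\cup K_k$, the weight $q$ is bounded and Theorem 1(a) applies. By the finite-partition criterion, with the remaining thresholds forming one cell, it suffices to prove that for every $\epsilon>0$,

$$\lim_{k\to\infty}\limsup_nP\Big(\sup_{j>k}\sup_{v\in K_j}q(v)\sqrt n|\hat\Psi_v-\Psi_v|>\epsilon\Big)=0.\tag{14}$$

Under C4, consider the event that $M\le a$ and $T_n\le4^at$ on $K$. By Lemma 5 and Theorem 3(b), its probability is arbitrarily close to one, uniformly in $n$, when the integer $a$ is large. On $K_j$ we have $q\le2^{1-j}\eta_j$. On this event, (8) bounds the supremum over $K_j$ by $2^{a+1}(1+a)\eta_j\zeta_{j+a}$. The event therefore contributes at most

$$\sum_{j>k}2\exp(-c_a\epsilon^2/\eta_j^2)$$

to (14), for some $c_a>0$. This tends to zero by (T), which proves (a).

Under C3, Theorem 3(a) bounds the supremum over $K_j$ by $O_P(1)\,\eta_j\{\log(j+2)\}^{3/2}$, simultaneously in $j$. This proves (14) in case (c).

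**Part (b).** Let $\Lambda$ be the tight limit. Consider the submodels that replace $Q$ by $Q+\theta h$, where $h(A,W)$ is bounded. Along such a submodel, $\Psi_v$ changes by exactly $\theta P[\omega_vh]$. The Fisher information is $P[Gh^2/\{Q(1-Q)\}]\le c^{-2}Ph^2$.

By the convolution theorem (van der Vaart, 1998, Theorem 25.20), the limit of a regular estimator is the efficient normal law convolved with another law. By Anderson's lemma, such a convolution cannot increase the probability of a symmetric convex set.

For $h=\omega_v\wedge a$, the efficient variance is at least $c^2P[\omega_vh]$, which tends to $c^2t(v)$ as $a\to\infty$. Since $\Lambda_v$ is finite and $q(v)>0$, we must have $t(v)<\infty$.

For the whole family of submodels, the canonical gradient is $\alpha_v(Y-Q)$. Its covariance $P[\omega_u\omega_vQ(1-Q)/G]$ dominates $c^2t(u\wedge v)$ as a quadratic form. Put $V_v=c\,q(v)\mathbb B(t(v))$, where $\mathbb B$ is a standard Brownian motion. On finitely many coordinates, $V$ then gives every symmetric convex set at least the probability that $\Lambda$ does. In particular, boundedness of $\Lambda$ implies $\sup_j\eta_j<\infty$.

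Fix $\epsilon>0$. By tightness, $K$ has a finite partition such that, with probability at least $1/2$, the oscillation of $\Lambda$ on every cell is at most $\epsilon$. In each nonempty $K_j$, choose $u_j$ with $q(u_j)\sqrt{t(u_j)}\ge\eta_j/2$.

Fix a cell and a parity, and list as $j_1<j_2<\cdots$ the indices of that parity with $u_j$ in the cell. Then $t(u_{j_k})\ge4t(u_{j_{k-1}})$. Given the earlier values, $V_{u_{j_k}}$ is therefore normal with variance at least $3c^2\eta_{j_k}^2/16$. For a standard normal $N_0$, successive conditioning gives

$$\frac12\le P\big(|V_{u_{j_k}}-V_{u_{j_1}}|\le\epsilon\text{ for all }k\big)\le\prod_{k\ge2}P\Big(|N_0|\le\frac{3\epsilon}{c\eta_{j_k}}\Big).$$

The complementary probabilities are thus summable. Since $P(|N_0|>s)$ is at least a constant multiple of $e^{-s^2}$, summing over cells and parities gives

$$\sum_j\exp\{-9\epsilon^2/(c^2\eta_j^2)\}<\infty.$$

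As $\epsilon$ was arbitrary, (T) holds. ∎

### C.3 Proof of Theorem 4

We claim that $\sqrt n(\hat\Psi-\Psi)/\varphi(T_n)$ converges in $\ell^\infty(K)$ to a tight Gaussian process, equal to $Z_v/\varphi(t(v))$ where $t(v)<\infty$ and to zero elsewhere. If $t$ is bounded on $K$, this follows from Theorem 1.

Otherwise, for any large $s$, choose $\bar v$ with $s<t(\bar v)<\infty$. Theorem 1 gives convergence on $K\cap[-\infty,\bar v]$. By (11) and monotonicity, $T_n(v)>s$ for all $v>\bar v$ with probability tending to one. By Theorem 3 and the growth of $\varphi$, the supremum of the process over these thresholds vanishes in probability as $n\to\infty$ and then $s\to\infty$. The finite-partition criterion proves the claim.

Let $\Xi$ be the supremum norm of the limit. The same two steps, applied to two independent fits, show that (2) converges in law to $\Xi$.

A tight centered Gaussian law is log-concave and has zero in its support. Hence $\log P(\Xi\le s)$ is finite and concave, and so continuous, for $s>0$. Also $P(\Xi=0)=0$, because one coordinate is nondegenerate. Thus $\Xi$ has a continuous distribution function.

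The $r$ values in (2) are independent and identically distributed, so their empirical distribution function converges uniformly in probability to that of $\Xi$. For every small $\epsilon>0$, with probability tending to one, $\hat c$ lies between the $1-\beta-\epsilon$ and $1-\beta+\epsilon$ quantiles of $\Xi$. The coverage statement follows. ∎

## Appendix D. Proof of Proposition 1

Let $\Delta=1$, and let $Y$ be a fair coin independent of $(A,W)$. Then $Q=Q_v=1/2$. For $m\ge1$ and $2^{m-1}<j\le2^m$, define

$$\lambda_m=8^{2^m},\qquad q_j=2^{-j}j^{-1/4},\qquad a_j=q_j/\lambda_m,\qquad p_j=4^ja_j\le4^{-j}.$$

Let $W=1/j$ with probability $p_j$ for $j\ge2$, and let $W=0$ otherwise. Put $v_j=j/(j+1)$. Given $W=1/j$, let $A$ be uniform on $(1,2)$ with probability $a_j$, and uniform on $(v_{j-1},v_j)$ otherwise. Given $W=0$, let $A$ be uniform on $(1,2)$.

Take $K=\{v_j:j\ge2\}$ and $q(v_j)=q_j$. Conditions C1, C2 and C4 hold with Hölder balls. We have $4^j\le t(v_j)\le\frac434^j$, so $\eta_{j+1}^2\le\frac43j^{-1/2}$ and $q$ passes the test.

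An observation has $A>1$ and $W=1/j$ for some $j\in(2^{m-1},2^m]$ with probability

$$\sum_jp_ja_j=\lambda_m^{-2}\sum_jj^{-1/2}\ge2^{m/2-1}\lambda_m^{-2}.$$

Along $n=\lceil2^{-m/4}\lambda_m^2\rceil$, such an observation occurs with probability tending to one. Select the first one and its index $j$. For this observation, $q_j\omega_{v_j}=\lambda_m$.

Here $D_v=\omega_v(Y-1/2)$. Condition on everything except the selected outcome. At least one of its two equally likely values gives

$$q_j|\mathbb G_nD_{v_j}|\ge\frac{\lambda_m}{2\sqrt n}\sim2^{m/8-1}\to\infty.$$

This proves the first assertion.

With the true nuisance functions as initial fits, the two score equations of the srTMLE give the estimate $P_n[\omega_vY]/P_n\omega_v$. Its scaled error is $\mathbb G_nD_v/P_n\omega_v$. The process $P_n\omega_v$ is a nonnegative martingale in $v$ with mean one, so it stays below $10$ with probability at least $0.9$. The weighted error therefore exceeds $\lambda_m/(20\sqrt n)$ with probability at least $0.45-o(1)$. ∎
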